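# FAWN: DIMENSION-FREE ZEROTH-ORDER BILEVEL OPTIMIZATION WITH HIDDEN DATA, AND ITS OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order (ZO) bilevel methods avoid second-order derivatives by re-solving the lower level at $Q$ perturbed points in each of $K$ rounds. Their guarantees lose a factor of order $p/Q$, where $p$ is the upper-level dimension. This loss is usually regarded as unavoidable. In vertical federated learning (VFL), however, the model is known and only data are hidden. This paper shows that the loss then disappears, and determines what replaces it. When the hidden data are labels from $C$ classes, the minimax squared norm of the hypergradient is

$$\Theta\left(\min\left\{1,\ \frac{\log C}{KQ}+\frac1K\min\Big\{1,\sqrt{\tfrac{\log C}{K}}\Big\}\right\}\right).$$

The upper bound holds in every dimension and for every sample size. Thus, for fixed $C$, one perturbed solve per round matches exact hypergradient descent. With $\sqrt K$ perturbed solves, the rate improves to $K^{-3/2}$, which no dimension-free first-order black-box method attains. Exact derivatives of every order cannot improve it further. The rate is achieved by FAWN (Fitting All ansWers by eNtropy), which estimates the hidden data instead of the Jacobian. For general hidden data, its guarantee holds with a relative entropy in place of $\log C$.

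## 1 INTRODUCTION

Bilevel problems such as hyperparameter tuning and hyper-representation learning are difficult in VFL because the hypergradient involves second derivatives that couple the parties. BAMBI (Anonymous) avoids them with a ZO Jacobian estimator of the kind studied by Sow et al. (2021). It solves the lower level at the current point and at $Q$ random perturbations, and takes finite differences. Its aim is to lose nothing in convergence rate with a small $Q$. However, its bound has order $(1+p/Q)/\sqrt K$. Even with accurate lower-level solves, descent along random directions gives only $(1+p/Q)/K$ (Nesterov & Spokoiny, 2017).

Recent work studies many other black-box bilevel methods (Rando & Vaiter, 2026; Jiang & Bolognani, 2026; Qiu et al., 2026). Two barriers shape this literature. ZO optimization of an unknown function pays for the dimension (Duchi et al., 2015). Moreover, for smooth nonconvex functions in high dimension, even exact gradients cannot beat the rate $1/K$ (Carmon et al., 2020).

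Both barriers are proved by hiding the whole objective. A learning problem hides less. The feature holders in VFL can evaluate the loss of every sample under every possible label, and lack only the true labels. There may be many more labels than oracle calls, so recovering them is not an option in general. The question is whether knowledge of the model helps nevertheless. We answer it with matching bounds.

- We propose FAWN and prove the rate $D/(KQ)+\sqrt D/K^{3/2}$, where $D$ bounds the relative entropy of the hidden data from a known reference. For hidden labels, $D=\log C$. FAWN sees only lower-level solutions and upper-level values, to inverse-polynomial accuracy.
- We prove that the first term is necessary, even with exact answers and arbitrary adaptive queries. Hence $\Theta(\epsilon^{-2}\log C)$ lower-level solves are necessary and sufficient for an $\epsilon$-stationary point.
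- We prove that the second term is necessary, even with exact derivatives of every order. Hence the optimal number of rounds with derivative access is $\Theta(\min\{\epsilon^{-2},(\log C)^{1/3}\epsilon^{-4/3}\})$, and a ZO method attains it.

Several ingredients come from earlier work. The entropy potential is that of private multiplicative weights (Hardt & Rothblum, 2010; Ullman, 2015). The closest result is by Ghazi et al. (2024), who maintain soft labels to obtain dimension-free bounds for private convex optimization. They measure whole gradient vectors of an objective that is linear in the data. Nikolov (2023) uses random projections for a related query-release problem.

Proximal steps on a proxy objective appear in Shamir et al. (2014), Chayti & Karimireddy (2022) and Woodworth et al. (2023), where the proxy is given in advance. Learning curvature from past errors is the idea of Jiang et al. (2023), whose bounds depend on the dimension. Our second lower bound adapts the chain of Carmon et al. (2020). To our knowledge, the dimension-free bound from lower-level solutions, the rate $K^{-3/2}$, and their optimality are new.

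**Notations** $[n]=\{1,\dots,n\}$. Norms are Euclidean or operator norms unless marked otherwise. $\mathrm{KL}$ is relative entropy. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 2 PROBLEM FORMULATION

Let $\mathcal Z$ be a finite set of possible records. Each $z\in\mathcal Z$ has an upper-level loss $f(x,y;z)$ and a lower-level loss $g(x,y;z)$, with $x\in\mathbb R^p$ and $y\in\mathbb R^q$. Put $G=\nabla_yg$. For a distribution $R$ on $\mathcal Z$, write $f_R,g_R,G_R$ for the averages over $z\sim R$, and define

$$y_R(x)=\arg\min_y g_R(x,y),\qquad F_R(x)=f_R(x,y_R(x)). \tag{1}$$

The true data have distribution $P$, and we seek a stationary point of $F=F_P$. The optimizer knows the *model* $(f,g)$, a reference distribution $P_0$ of full support, and a number $D>0$ with

$$\mathrm{KL}(P\|P_0)\le D. \tag{2}$$

The main example is the **hidden-label problem**. Here $\mathcal Z=[n]\times[C]$ with $C\ge2$, and $(i,c)$ stands for sample $i$ carrying label $c$. The marginal of $P$ on $[n]$ is uniform. The conditional label distributions, hard or soft, are unknown. With $P_0$ uniform, (2) holds with $D=\log C$ for every $n$. If entire records are hidden, one can take $D=\log|\mathcal Z|$.

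The optimizer learns about $P$ only through queries. A query at $x$ returns $(\hat y,\hat F)$ with

$$\|\hat y-y_P(x)\|\le\tau,\qquad|\hat F-F(x)|\le\tau,\qquad \tau\in[0,1].$$

As in BAMBI, a **round** queries a centre and $Q\ge1$ further points, all chosen together. The error in an answer is arbitrary, but depends only on the query point and the centre of its round. A $K$-round method is **local** if all points of each round lie within $1/(100\sqrt K)$ of its centre. The centres are unrestricted.

## 3 PROPOSED ALGORITHM

**Challenges of Removing the Dimension:** A round reveals the Jacobian along only $Q$ of $p$ directions, and the Jacobian changes when $x$ moves. The data do not change, so information about them accumulates. The difficulty is that $F_R$ is nonlinear in $R$.

**The Entropy Fit:** Observing the lower-level solution removes this nonlinearity. We say that $R$ *explains* the answer $(\hat y,\hat F)$ at $x$ if

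$$\|G_R(x,\hat y)\|\le\tau,\qquad|f_R(x,\hat y)-\hat F|\le2\tau. \tag{3}$$

These are convex constraints on $R$. The *fit* to a set of answers is the minimizer of $\mathrm{KL}(R\|P_0)$ among the distributions that explain all of them.

**The Proposed FAWN:** Algorithm 1 keeps an incumbent $x^k$ and a trial point $\bar x^k$. It queries around both, updates the fit, and takes a proximal step on the fitted bilevel problem. Most successive fits are close, which permits a proximal weight of order $\sqrt{D/K}$. These long steps produce the rate $K^{-3/2}$. The condition number $\kappa$ is defined in Section 4.1.

---

**Algorithm 1** FAWN

**Initialize:** Input $K\ge4$, $Q$ and a difference step $\nu>0$. Set $x^0=\bar x^0=0$ and

$$T=\lfloor K/2\rfloor-1,\quad\delta=2\min\{1,\sqrt{D/T}\},\quad\lambda=64\kappa^4\delta,\quad\omega=\tau/\nu+\nu p.$$

**for** $k=0,\dots,T$ **do**

1. Draw independent uniform $u_{k,1},\dots,u_{k,Q}\in\{\pm1\}^p$. For each of the centres $x=x^k$ and $x=\bar x^k$, run one round with the points $x+\nu u_{k,j}$, $j\in[Q]$.
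2. Let $R^{k,j}$ denote the fit to the answers from all earlier iterations, from the two current centres, and from the first $j$ current directions at both centres. Draw $j_k$ uniformly from $\{0,\dots,Q-1\}$ and compute $R^k=R^{k,j_k}$.
3. Let $x^{k+1}$ be the centre with the smaller reported value $\hat F$.
4. For $\Phi_k(x)=F_{R^k}(x)+\frac\lambda2\|x-x^{k+1}\|^2$, find $\bar x^{k+1}$ with $\Phi_k(\bar x^{k+1})\le\Phi_k(x^{k+1})$ and $\|\nabla\Phi_k(\bar x^{k+1})\|\le\omega$.

**end for**

**Output:** $\hat x=\bar x^k$, with $k$ uniform on $\mathcal G=\{k\in[T]:\|R^k-R^{k-1}\|_1\le\delta\}$.

---

## 4 THEORETICAL ANALYSIS

This section states the results. Complete proofs are in the Appendix.

### 4.1 CONVERGENCE ANALYSIS OF FAWN

**Assumption 1 (Lipschitz continuity)** *For every $z$, the maps $f$, $\nabla f$, $G$ and the Jacobian $\mathrm DG$ are 1-Lipschitz in $(x,y)$.*

**Assumption 2 (Strong convexity)** *For every $x$ and $z$, the function $g(x,\cdot\,;z)$ is $1/\kappa$-strongly convex, where $\kappa\ge1$.*

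**Assumption 3 (Initial gap)** *$F(0)-\inf F\le\Delta$.*

These are the usual nonconvex-strongly-convex assumptions (Ghadimi & Wang, 2018), imposed on each record. The constant 1 is obtained by dividing $f$ and $g$ by a common Lipschitz bound.

**Proof Sketch:** The relative entropies between successive fits sum to at most $D$. We use this budget twice. The first lemma shows that close fits have similar curvature, as seen from a point where both explain the answer.

**Lemma 1** *Suppose $R$ and $S$ explain the same answer at $x_0$, and let $E=F_S-F_R$. For every $x$,*

$$\|\nabla E(x)-\nabla E(x_0)\|\le32\kappa^4\|S-R\|_1\|x-x_0\|+16\kappa^4\tau.$$

The second lemma shows that a single random direction exposes an inaccurate hypergradient, with no loss in the dimension.

**Lemma 2** *Fix a centre $x$ and a distribution $R$ that explains its answer. Let $u$ be uniform on $\{\pm1\}^p$, and let $R'=R'(u)$ explain the answers at $x$ and $x+\nu u$. Then*

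$$\|\nabla F(x)-\nabla F_R(x)\|^2\lesssim\kappa^4\,\mathbb E_u\mathrm{KL}(R'\|R)+\kappa^8\omega^2.$$

Spread over $K$ rounds, the budget gives a typical curvature error of order $\sqrt{D/K}$. Spread over $KQ$ directions, it gives a mean squared hypergradient error of order $D/(KQ)$. A descent argument combines the two.

**Theorem 1** *Under (2) and Assumptions 1–3, FAWN uses at most $K$ rounds and satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\frac{\kappa^4D}{KQ}+\frac{\kappa^4\Delta}{K}\min\Big\{1,\sqrt{\tfrac DK}\Big\}+\kappa^8\omega^2. \tag{4}$$

**Remark 1** For $\tau>0$, the choice $\nu=\sqrt{\tau/p}$ gives $\omega^2=4p\tau$, and each perturbation has length $\sqrt\tau$. Inverse-polynomial accuracy therefore makes the last term negligible and the method local. For $\tau=0$, take $\nu$ arbitrarily small.

### 4.2 LOWER BOUND ANALYSIS

Both lower bounds use hidden-label problems satisfying Assumptions 1–3 with $q=1$, $\kappa=2$ and $\Delta=1$. The answers are exact, and the upper-level loss does not depend on the data.

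**Theorem 2** *For all $K,Q\ge1$ and $C\ge2$, there is a model such that every randomized method making $K(Q+1)$ adaptive queries has, for some $P$,*

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\min\Big\{1,\frac{\log C}{KQ}\Big\}.$$

**Theorem 3** *For all $K\ge1$ and $C\ge2$, there is a model such that every randomized local $K$-round method has, for some $P$ with hard labels,*

$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim\frac1K\min\Big\{1,\sqrt{\tfrac{\log C}K}\Big\}.$$

*This holds even if each round reveals $f_P(x,\cdot)$ and $g_P(x,\cdot)$ for all $x$ within $1/(100\sqrt K)$ of its centre. For rounds of $Q+1$ unrestricted points, the bound holds with $K$ replaced by $K\log_2(2Q+2)$.*

Let $\mathcal E(K,Q,C)$ be the minimax value of $\mathbb E\|\nabla F(\hat x)\|^2$ for local methods with exact answers, maximized over hidden-label models of all sizes $n,p,q$ under Assumptions 1–3. Theorems 1–3 and the trivial bound $\|\nabla F\|\le2\kappa$ determine it.

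**Corollary 1** *Fix $\kappa\ge2$ and $\Delta\ge1$. Uniformly in $K\ge4$, $Q\ge1$ and $C\ge2$,*

$$\mathcal E(K,Q,C)=\Theta\left(\min\left\{1,\ \frac{\log C}{KQ}+\frac1K\min\Big\{1,\sqrt{\tfrac{\log C}K}\Big\}\right\}\right).$$

**Remark 2** The exact solution, value, Jacobian and hypergradient at a centre simulate any number of perturbed answers with $\tau=O(\kappa^3\nu^2p)$, by Taylor expansion. Letting $\nu\to0$ and $Q\to\infty$ in (4) shows that Theorem 3 is tight for derivative oracles. ZO access is therefore as good as exact derivatives once $Q\ge\max\{\log C,\sqrt{K\log C}\}$. The classical rate $1/K$ returns when $\log C\ge K$.

### 4.3 COMPUTATION COMPLEXITY ANALYSIS OF FAWN

FAWN solves the true lower-level problem at most $K(Q+1)$ times. Gradient descent solves it with a number of steps logarithmic in $1/\tau$, so the required accuracy costs only a logarithm in $p$.

Steps 2 and 4 do not access the hidden data. Step 2 is a convex program in $|\mathcal Z|$ variables, which is $nC$ for hidden labels. In a split model, evaluating $G_R$ is a backward pass with weighted soft labels. In step 4, $\Phi_k$ is $(8\kappa^3+\lambda)$-smooth and has initial gap at most $2\kappa^2/\lambda$. Gradient descent from $x^{k+1}$ thus meets both conditions in $\mathrm{poly}(\kappa,1/\lambda,1/\omega)$ steps. The analysis treats these local computations as exact.

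## 5 CONCLUSION AND DISCUSSION

We determined the optimal trade-off between rounds and perturbed solves in bilevel optimization with hidden labels. The logarithm of the number of classes takes the place of the dimension, and the best dependence on the number of rounds is $K^{-3/2}$. The optimal dependence on $\kappa$ and the corresponding rates for minibatch answers remain open.

**Ethics Statement:** This work has three limitations. 1) The bounds count accesses to hidden data. FAWN does more local computation than BAMBI, and that computation is exponential in the record length when whole records are hidden. 2) The lower bounds allow $n$ and $p$ to be very large, and Theorem 2 uses soft labels. Better rates may hold for small instances. 3) We claim no differential privacy. The fit extracts information about the labels from ZO answers, so such answers should not be presumed private.

**Reproducibility Statement:** The paper is theoretical and reports no experiments. Appendices B and C contain all proofs.

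## REFERENCES

Anonymous. BAMBI: Vertical federated bilevel optimization with privacy-preserving and computation efficiency. Manuscript under double-blind review.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

E. M. Chayti and S. P. Karimireddy. Optimization with access to auxiliary information. arXiv:2206.00395, 2022.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1), 1975.

J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5), 2015.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On convex optimization with semi-sensitive features. In *COLT*, 2024.

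M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

R. Jiang, Q. Jin, and A. Mokhtari. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. In *COLT*, 2023.

Z. Jiang and S. Bolognani. Bi-ZOL: Bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021, 2026.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17, 2017.

A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. In *SODA*, 2023.

P. Qiu, P. Khanduri, and J. Liu. Lower-level agnostic bilevel optimization. arXiv:2611.10223, 2026.

M. Rando and S. Vaiter. ZOBA: An efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836, 2026.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

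D. Sow, K. Ji, and Y. Liang. ES-based Jacobian enables faster bilevel optimization. arXiv:2110.07004, 2021.

J. Ullman. Private multiplicative weights beyond linear queries. In *PODS*, 2015.

B. Woodworth, K. Mishchenko, and F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. In *ICML*, 2023.

# A APPENDIX

- **Section B** proves Lemmas 1 and 2 and Theorem 1.
- **Section C** proves Theorems 2 and 3. Auxiliary notation is local to each section.

# B COMPLETE PROOFS OF SECTION 4.1

## B.1 AUXILIARY FACTS

Write $w=(x,y)$ and $w_R(x)=(x,y_R(x))$. By the implicit function theorem, $w_R$ has a Jacobian $W_R=[I;J_R]$ with $\mathrm DG_R(w_R)W_R=0$. Define

$$v_R(x)=-[\partial_yG_R(w_R)]^{-1}\nabla_yf_R(w_R),\qquad\Lambda(w,v;z)=f(w;z)+\langle v,G(w;z)\rangle.$$

The assumptions give $\|J_R\|,\|v_R\|\le\kappa$ and $\|W_R\|\le2\kappa$. Strong convexity gives

$$\|y-y_R(x)\|\le\kappa\|G_R(x,y)\|. \tag{5}$$

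Both $W_R$ and $v_R$ are $4\kappa^3$-Lipschitz. Indeed, let a prime denote evaluation at $x'$ instead of $x$. Then

$$\partial_yG_R\,(J_R-J_R')=(\mathrm DG_R'-\mathrm DG_R)W_R',$$

$$\partial_yG_R\,(v_R-v_R')=\nabla_yf_R'-\nabla_yf_R+(\partial_yG_R'-\partial_yG_R)v_R',$$

and each right side has norm at most $4\kappa^2\|x-x'\|$. In particular, $\nabla F_R=W_R^\top\nabla f_R(w_R)$ is bounded by $2\kappa$ and is $8\kappa^3$-Lipschitz.

Below, $\nabla\Lambda$ is the gradient in $w$. For $\|v\|\le\kappa$, it has norm at most $2\kappa$, is $2\kappa$-Lipschitz in $w$, and is 1-Lipschitz in $v$.

**Lemma 3 (Linearization in the data)** *For distributions $R,S$, put $a_z(x)=W_S(x)^\top\nabla\Lambda(w_S(x),v_R(x);z)$. Then*

$$\Big\|\nabla F_S(x)-\nabla F_R(x)-\sum_z(S-R)(z)\,a_z(x)\Big\|\le4\kappa^2\|y_S(x)-y_R(x)\|.$$

*Each $a_z$ is bounded by $4\kappa^2$ and is $24\kappa^4$-Lipschitz. These two bounds also hold if $v_R(x)$ is replaced by a constant vector of norm at most $\kappa$.*

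**Proof of Lemma 3** Since $\mathrm DG_S(w_S)W_S=0$, we have $\nabla F_S=W_S^\top\nabla\Lambda_S(w_S,v)$ for every $v$. Since $\nabla_y\Lambda_R(w_R,v_R)=0$, we also have

$$\nabla F_R=\nabla_x\Lambda_R(w_R,v_R)=W_S^\top\nabla\Lambda_R(w_R,v_R).$$

Taking $v=v_R$, the vector to be bounded equals $W_S^\top[\nabla\Lambda_R(w_S,v_R)-\nabla\Lambda_R(w_R,v_R)]$. This gives the first claim. Next, $\|a_z\|\le2\kappa\cdot2\kappa$. The Lipschitz constant of $a_z$ is at most $4\kappa^3\cdot2\kappa+2\kappa(2\kappa\cdot2\kappa+4\kappa^3)\le24\kappa^4$. ∎

By Assumption 1, $P$ explains every answer. If $R$ explains the answer at $x$, then (3) and (5) give

$$\|y_R(x)-\hat y\|\le\kappa\tau,\qquad|F_R(x)-F(x)|\le4\kappa\tau. \tag{6}$$

We also use the Pythagorean inequality of Csiszár (1975). If $R$ minimizes $\mathrm{KL}(\cdot\|P_0)$ on a closed convex set of distributions containing $S$, then $\mathrm{KL}(S\|R)\le\mathrm{KL}(S\|P_0)-\mathrm{KL}(R\|P_0)$. Since $P$ is always feasible, the fits $R_1,R_2,\dots$ to any increasing sequence of answer sets satisfy

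$$\sum_i\mathrm{KL}(R_{i+1}\|R_i)\le\mathrm{KL}(P\|P_0)\le D. \tag{7}$$

## B.2 CONVERGENCE ANALYSIS OF FAWN

**Proof of Lemma 1** Put $r=\|x-x_0\|$ and $s=\|S-R\|_1$. By (6), $\|y_S(x_0)-y_R(x_0)\|\le2\kappa\tau$. The map

$$x\mapsto G_R(w_S(x))=\sum_z(R-S)(z)\,G(w_S(x);z)$$

is $2\kappa s$-Lipschitz and has norm at most $2\kappa\tau$ at $x_0$. Thus (5) gives $\|y_S(x)-y_R(x)\|\le2\kappa^2(sr+\tau)$. Applying Lemma 3 at $x$ and at $x_0$ yields

$$\|\nabla E(x)-\nabla E(x_0)\|\le24\kappa^4sr+8\kappa^4(sr+\tau)+8\kappa^3\tau,$$

which implies the claim. ∎

**Proof of Lemma 2** Apply Lemma 3 at $x$ with $S=P$, and put $\bar a=\sum_z(P-R)(z)a_z$. By (6),

$$\|\nabla F(x)-\nabla F_R(x)-\bar a\|\le8\kappa^3\tau. \tag{8}$$

Fix $v=v_R(x)$ and let $\phi_z(x')=\Lambda(w_P(x'),v;z)$. Then $\nabla\phi_z(x)=a_z$, and $\phi_z$ is $24\kappa^4$-smooth. At each $x'\in\{x,x+\nu u\}$, the constraints (3) imply

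$$\Big|\sum_z(R'-P)(z)\phi_z(x')\Big|\le|f_{R'}(w_P(x'))-F(x')|+\kappa\|G_{R'}(w_P(x'))\|\le4\tau+2\kappa\tau.$$

Subtracting the two sums and using Taylor's formula gives

$$\Big|\sum_z(R'-P)(z)\langle a_z,u\rangle\Big|\le\frac{12\kappa\tau}\nu+24\kappa^4\nu p\le\xi:=24\kappa^4\omega. \tag{9}$$

Let $A=8\kappa^2$ and $\tilde a_z=a_z-\mathbb E_Ra$, so that $\|\tilde a_z\|,\|\bar a\|\le A$. For $0\le t\le1/A$, define

$$h(z)=t\,\mathrm{sgn}(\langle\bar a,u\rangle)\,\langle\tilde a_z,u\rangle,\qquad \mathrm{sgn}(0)=1.$$

Then $\mathbb E_Rh=0$, and (9) gives $\mathbb E_{R'}h\ge t(|\langle\bar a,u\rangle|-\xi)$. Moreover,

$$\log\mathbb E_Re^h\le\mathbb E_R[e^h-1-h]\le\mathbb E_R[e^h+e^{-h}-2].$$

The last expression does not depend on the sign in $h$. Its mean over $u$ is at most $2(e^{t^2A^2/2}-1)\le2t^2A^2$. Khintchine's inequality gives $\mathbb E_u|\langle\bar a,u\rangle|\ge\|\bar a\|/2$. The variational inequality $\mathrm{KL}(R'\|R)\ge\mathbb E_{R'}h-\log\mathbb E_Re^h$ now yields

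$$\mathbb E_u\mathrm{KL}(R'\|R)\ge t(\|\bar a\|/2-\xi)-2t^2A^2.$$

Choose $t=(\|\bar a\|/2-\xi)_+/(4A^2)$, which is at most $1/A$. Then $(\|\bar a\|/2-\xi)_+^2\le8A^2\,\mathbb E_u\mathrm{KL}(R'\|R)$. Combining this with (8) and $\tau^2\le\tau\le\omega^2$ completes the proof. ∎

**Proof of Theorem 1** The algorithm uses $2(T+1)\le K$ rounds, and $T\ge K/5$.

*First we bound the hypergradient errors.* Let $e_{k,j}$ be the larger value of $\|\nabla F-\nabla F_{R^{k,j}}\|$ at the two centres of iteration $k$, and let $e_k=e_{k,j_k}$. Condition on the earlier iterations and on $u_{k,1},\dots,u_{k,j}$. This fixes $R^{k,j}$ and leaves $u_{k,j+1}$ uniform. Lemma 2 applies at either centre with $R'=R^{k,j+1}$, so

$$\mathbb Ee_{k,j}^2\lesssim\kappa^4\,\mathbb E\,\mathrm{KL}(R^{k,j+1}\|R^{k,j})+\kappa^8\omega^2.$$

Average over $j$, sum over $k$, and use (7):

$$\sum_{k=0}^T\mathbb Ee_k^2\lesssim\kappa^4D/Q+T\kappa^8\omega^2. \tag{10}$$

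*Next we count the indices in $\mathcal G$.* Pinsker's inequality and (7) give $\sum_k\|R^k-R^{k-1}\|_1^2\le2D$. If $D<T$, at most $2D/\delta^2=T/2$ indices lie outside $\mathcal G$. If $D\ge T$, then $\delta=2$ and none do. Hence $|\mathcal G|\ge T/2$ on every run.

*Then we analyze one step.* Fix $k\in\mathcal G$. Put

$$E=F_{R^k}-F_{R^{k-1}},\qquad r=\|\bar x^k-x^k\|,\qquad b_k=e_k+e_{k-1}+16\kappa^4\tau.$$

The point $x^k$ is a centre in both iterations $k-1$ and $k$. So both fits explain its earlier answer, and $\|\nabla E(x^k)\|\le e_k+e_{k-1}$. Lemma 1 gives

$$\|\nabla E(x)\|\le b_k+\tfrac\lambda2\|x-x^k\|\quad\text{for all }x. \tag{11}$$

Integrate (11) from $x^k$ to $\bar x^k$. With the descent condition of step 4 and (6), this gives

$$F(\bar x^k)-F(x^k)\le-\frac{\lambda r^2}2+b_kr+\frac{\lambda r^2}4+8\kappa\tau\le-\frac{\lambda r^2}8+\frac{2b_k^2}\lambda+8\kappa\tau.$$

For every $k\in[T]$, let $d_k=F(x^k)-F(x^{k+1})+2\tau$. Step 3 ensures $d_k\ge\max\{0,F(x^k)-F(\bar x^k)\}$. Since $x^1=0$, we have $\sum_kd_k\le\Delta+2T\tau$. For $k\in\mathcal G$, the last display gives

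$$\lambda^2r^2\le8\lambda d_k+16b_k^2+64\lambda\kappa\tau.$$

The stationarity condition of step 4 and (11) give $\|\nabla F(\bar x^k)\|\le e_k+(b_k+\lambda r/2)+(\lambda r+\omega)$. Since $\lambda\le128\kappa^4$ and $\tau\le\omega^2$, we obtain

$$\|\nabla F(\bar x^k)\|^2\lesssim e_k^2+e_{k-1}^2+\lambda d_k+\kappa^8\omega^2.$$

The right side is nonnegative for every $k\in[T]$. Sum over $\mathcal G$, divide by $|\mathcal G|\ge T/2$, and apply (10). The result is $\kappa^4D/(TQ)+\lambda\Delta/T+\kappa^8\omega^2$ up to an absolute constant, which is (4). ∎

# C COMPLETE PROOFS OF SECTION 4.2

Both constructions use the same embedding. Let $\psi$ and all $\phi_z$ be 1-Lipschitz and 1-smooth functions on $\mathbb R^p$. With $q=1$, set

$$f(x,y)=\tfrac12(\psi(x)-y),\qquad g(x,y;z)=\tfrac14y^2-\tfrac12y\,\phi_z(x). \tag{12}$$

Assumptions 1 and 2 hold with $\kappa=2$, and

$$y_P(x)=\mathbb E_P\phi_z(x),\qquad F(x)=\tfrac12(\psi(x)-y_P(x)).$$

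We draw $P$ at random in each proof, so it suffices to consider deterministic methods.

## C.1 LOWER BOUND ON THE NUMBER OF SOLVES

**Proof of Theorem 2** Put $p=2K(Q+1)$, $d=\min\{\lfloor\log_2C\rfloor,p\}$ and $\rho=\frac12\sqrt{d/p}$. The features of sample $i$ are orthonormal vectors $a^i_1,\dots,a^i_d\in\mathbb R^p$. A label is a vector $b\in\{\pm1\}^d$, and any remaining classes duplicate one of these. Set

$$\phi_{(i,b)}(x)=d^{-1/2}\sum_{j=1}^db_j\langle a_j^i,x\rangle,\qquad\psi(x)=\sqrt{1+\|x\|^2}.$$

Then $y_P(x)=\langle\theta,x\rangle$ for a vector $\theta$ depending on $P$. As the label distributions vary, $\theta$ ranges over a compact convex set with support function

$$u\mapsto\frac1{n\sqrt d}\sum_{i,j}|\langle a_j^i,u\rangle|.$$

For a unit vector $u$ and a uniform unit vector $a$, we have $\mathbb E\langle a,u\rangle^2=1/p$ and $\mathbb E\langle a,u\rangle^4\le3/p^2$. Hölder's inequality gives $\mathbb E|\langle a,u\rangle|\ge1/\sqrt{3p}$. Draw the frames independently and uniformly. By the uniform law of large numbers on the sphere, some finite list of frames makes the support function at least $\rho$ on every unit vector. Fix this model. Every $\theta$ with $\|\theta\|\le\rho$ then occurs, and its initial gap is at most $1/2$.

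Draw $\theta\sim\mathcal N(0,s^2I)$ with $s^2=\rho^2/(8p)$, and answer queries using $\langle\theta,x\rangle$. Extend the method arbitrarily to answers that no admissible $P$ produces. By Markov's inequality, $\|\theta\|\le\rho$ with probability at least $7/8$.

The method makes at most $p/2$ linear measurements of $\theta$. By induction on the queries, the conditional law of $\theta$ is Gaussian with covariance $s^2\Pi$, where $\Pi$ is an orthogonal projection of rank at least $p/2$. Hence $\|\nabla\psi(\hat x)-\theta\|^2$ stochastically dominates $s^2\chi^2_{p/2}$. Since $p/2\ge2$, the Paley–Zygmund inequality gives $\Pr(\chi^2_{p/2}\ge p/8)\ge1/4$.

With probability at least $1/8$, the instance is therefore admissible and

$$\|\nabla F(\hat x)\|^2=\tfrac14\|\nabla\psi(\hat x)-\theta\|^2\ge\rho^2/256.$$

Since $\rho^2\gtrsim\min\{1,\log C/(KQ)\}$, the theorem follows. ∎

## C.2 LOWER BOUND ON THE NUMBER OF ROUNDS

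We hide a path in a binary tree. Each label bit is the majority of $m$ features along the path, so it carries a signal of order $1/\sqrt m$ about each of $m$ steps. A gate keeps the loss of every single record Lipschitz without creating spurious stationary points.

Fix $d\le\log_2C$ and an odd integer $m$. Put

$$T=dm,\qquad L=\lceil2\sqrt m\rceil,\qquad M=dL,\qquad\gamma=\frac1{4\sqrt m}.$$

The nodes are binary strings $\alpha$ of length $t\in[T]$, and $\alpha|j$ is the prefix of length $j$. Write $x=(x^1,\dots,x^T)$, where the block $x^t\in\mathbb R^{2^t}$ has an orthonormal basis $(e_\alpha)$ indexed by the nodes of depth $t$.

Fix smooth nonincreasing functions $\sigma,\chi:[0,\infty)\to[0,1]$ such that

- $\sigma(s)=1-s/2$ for $s\le5/4$, and $\sigma(s)=0$ for $s\ge3/2$;
- $\chi(s)=1$ for $s\le1/16$, and $\chi(s)=0$ for $s\ge1/4$.

For a node $\alpha$ of depth $t$, define $A_\alpha(x)=\sum_{j<t}\|x^j-e_{\alpha|j}\|^2$ and

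$$h_\alpha=\Gamma_\alpha B_\alpha,\qquad\Gamma_\alpha=\sigma(A_\alpha/M),\qquad B_\alpha=\chi(\|x^{t-1}-e_{\alpha|t-1}\|^2)\,\sigma(\|x^t-e_\alpha\|^2).$$

The factor $\chi$ is 1 when $t=1$. We say that $x$ *touches* $\alpha$ if $\|x^t-e_\alpha\|\le1/2$. A point touches at most one node of each depth.

**Lemma 4 (Regularity of one record)** *Suppose $|c_\alpha|\le1$ and $|\sum_{j\le t}c_{\alpha|j}|\le M$ for every node $\alpha$, where $t$ is its depth. Then $H=\sum_\alpha c_\alpha h_\alpha$ satisfies $\|\nabla H\|\le c_0\sqrt M$ and $\|\nabla^2H\|\le c_0$ everywhere, for an absolute constant $c_0\ge1$.*

**Proof of Lemma 4** Direct differentiation gives, everywhere,

$$\|\nabla\Gamma_\alpha\|\lesssim M^{-1/2},\qquad\|\nabla^2\Gamma_\alpha\|\lesssim M^{-1},\qquad\|\nabla B_\alpha\|+\|\nabla^2B_\alpha\|\lesssim1. \tag{13}$$

Fix $x$. Call a node $\alpha$ of depth $t$ *active* if $A_\alpha(x)\le3M/2$, $\|x^t-e_\alpha\|^2\le3/2$, and either $t=1$ or $x$ touches its parent. For every other node, $h_\alpha$ vanishes near $x$. There are at most two active nodes of each depth, and we may assume that some node is active.

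Choose a deepest active node $\bar\alpha$, of depth $\bar t$, and call its prefixes the *spine*. Put $s_0=0$ and $s_j=\|x^j-e_{\bar\alpha|j}\|^2$ for $j\in[\bar t]$. Then $\sum_js_j\le3M$. An active node of depth $j$ off the spine forces $\sqrt{s_j}\ge\sqrt2-\sqrt{3/2}$, so there are $O(M)$ such nodes.

Let $\mathcal A$ consist of the spine and the active nodes. Put $\tilde B_\alpha=B_\alpha-1$ on the spine and $\tilde B_\alpha=B_\alpha$ elsewhere. For the spine node of depth $j$, both $\tilde B_\alpha$ and its gradient vanish when $s_{j-1}=s_j=0$. By Taylor's formula, $|\tilde B_\alpha|+\|\nabla\tilde B_\alpha\|^2\lesssim s_{j-1}+s_j$. Therefore, at $x$,

$$\sum_{\alpha\in\mathcal A}\big(|\tilde B_\alpha|+\|\nabla\tilde B_\alpha\|^2\big)\lesssim M. \tag{14}$$

Near $x$ we have $H=H_0+H_1$, where $H_0=\sum_{\rm spine}c_\alpha\Gamma_\alpha$ and $H_1=\sum_{\mathcal A}c_\alpha\Gamma_\alpha\tilde B_\alpha$.

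*First we bound $H_1$.* Each $\tilde B_\alpha$ depends on at most two blocks, and each block is used by at most six nodes of $\mathcal A$. With (13) and (14), this gives

$$\Big\|\sum c_\alpha\Gamma_\alpha\nabla\tilde B_\alpha\Big\|+\Big\|\sum c_\alpha\tilde B_\alpha\nabla\Gamma_\alpha\Big\|\lesssim\sqrt M,$$

$$\Big\|\sum c_\alpha\Gamma_\alpha\nabla^2\tilde B_\alpha\Big\|+\Big\|\sum c_\alpha\tilde B_\alpha\nabla^2\Gamma_\alpha\Big\|\lesssim1.$$

For a unit vector $u$, Cauchy–Schwarz and the same overlap bound give $\sum|\langle\nabla\tilde B_\alpha,u\rangle|\lesssim\sqrt M$. Hence the cross term $\sum c_\alpha\nabla\Gamma_\alpha\nabla\tilde B_\alpha^\top$ and its transpose also have norm $O(1)$.

*Then we bound $H_0$.* As a function of the $s_j$, it equals $\sum_{t\le\bar t}c_{\bar\alpha|t}\,\sigma(A_t/M)$, where $A_t=\sum_{j<t}s_j$. Each partial derivative of order $k\in\{1,2\}$ has the form

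$$M^{-k}\sum_{j<t\le\bar t}c_{\bar\alpha|t}\,\sigma^{(k)}(A_t/M).$$

Sums of consecutive coefficients are at most $2M$ in absolute value. Since $A_t$ is nondecreasing, the sequence $\sigma^{(k)}(A_t/M)$ is bounded and has total variation $O(1)$. Summation by parts bounds the derivative by $O(M^{1-k})$.

The chain rule now gives $\|\nabla H_0\|^2\lesssim\sum_js_j\lesssim M$. The Hessian of $H_0$ is a diagonal matrix of norm $O(1)$ plus a matrix of Frobenius norm $O(M^{-1}\sum_js_j)=O(1)$. ∎

**Lemma 5 (No spurious stationary points)** *Let $\alpha^*$ be a leaf and let $\gamma_t\ge\gamma$ for all $t$. Define*

$$U(x)=\frac\gamma{32}\sum_{t=1}^T\sqrt{1+\|x^t\|^2}-\sum_{t=1}^T\gamma_th_{\alpha^*|t}(x).$$

*If $\|\nabla U(x)\|<\gamma/960$, then $x$ touches $\alpha^*$.*

**Proof of Lemma 5** Put $s_0=0$, $s_j=\|x^j-e_{\alpha^*|j}\|^2$ and $A_t=\sum_{j<t}s_j$. The second part of $U$ is

$$V=-\sum_t\gamma_t\,\sigma(A_t/M)\,\chi(s_{t-1})\,\sigma(s_t).$$

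Each of its summands is nondecreasing in every $s_j$. When $s_j>0$, differentiate $U$ along the unit vector $(x^j-e_{\alpha^*|j})/\sqrt{s_j}$. The result is

$$\frac\gamma{32}b_j+2\sqrt{s_j}\,\frac{\partial V}{\partial s_j},\qquad b_j=\frac{\langle x^j,x^j-e_{\alpha^*|j}\rangle}{\sqrt{s_j}\sqrt{1+\|x^j\|^2}}\in[-1,1].$$

If $s_j\ge5/4$, then $b_j\ge(\sqrt{s_j}-1)/(\sqrt{s_j}+2)\ge1/30$, contrary to the hypothesis. Hence, for all $j$,

$$s_j<5/4,\qquad2\sqrt{s_j}\,\frac{\partial V}{\partial s_j}\le\frac\gamma{16}. \tag{15}$$

We show by induction on $t\le T+1$ that $A_t\le M$ and that $s_j\le1/16$ for all $j<t$. The case $t=1$ is trivial. Assume the claim for some $t\le T$, and fix $j\le t$.

The $j$th summand contributes at least $\gamma/4$ to $\partial V/\partial s_j$. Each summand $i$ with $j<i\le t$ contributes at least $\gamma\cdot\frac1{2M}\cdot\frac38\ge\frac\gamma{8M}$, through its gate $\sigma(A_i/M)$. So $\partial V/\partial s_j\ge\frac\gamma8(1+\frac{t-j}M)$, and (15) gives

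$$s_j\le\frac1{16}\Big(1+\frac{t-j}M\Big)^{-2}.$$

Thus $s_t\le1/16$ and $A_{t+1}\le(1+M)/16\le M$, which completes the induction. In particular $s_T\le1/16$, so $x$ touches $\alpha^*$. ∎

We now define the data. There is one sample for each assignment $a=(a_\alpha)$ of signs to the nodes. A label is a vector $b\in\{\pm1\}^d$, with any remaining classes duplicated. Divide the depths into $d$ consecutive groups of size $m$.

For a node $\alpha$ in group $j$, consider the walk that adds up the signs of its strict prefixes in that group, in order of depth. Set $c_\alpha(a,b)=b_ja_\alpha$ if this walk never reaches $\pm L$, and $c_\alpha(a,b)=0$ otherwise. Along any path, the partial sums of the coefficients within one group are at most $L$ in absolute value. Hence every record satisfies the hypothesis of Lemma 4.

Given a hidden leaf $\alpha^*$, let $b_j$ be the majority of the signs $a_{\alpha^*|t}$ over the depths $t$ in group $j$. This defines $P$.

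**Lemma 6 (Mean coefficients)** *If $\alpha$ is not a prefix of $\alpha^*$, then $\mathbb E_Pc_\alpha=0$. The numbers $\gamma_t=\mathbb E_Pc_{\alpha^*|t}$ lie in $[\gamma,4\gamma]$ and do not depend on $\alpha^*$.*

**Proof of Lemma 6** Off the hidden path, $a_\alpha$ is independent of the label and of the stopping event. This proves the first claim.

On the path, condition on the other $m-1=2k$ path signs in the same group. The conditional mean of $a_\alpha b_j$ is 1 if they sum to zero, and 0 otherwise. So $\gamma_t$ is the probability that they sum to zero and that the walk has not stopped before depth $t$. This probability does not depend on $\alpha^*$. It is at most

$$\pi_0=\binom{2k}k4^{-k}\in\Big[\frac1{2\sqrt m},\frac1{\sqrt m}\Big].$$

By the reflection principle, it is at least $\pi_0-2\binom{2k}{k+L}4^{-k}$. The subtracted term vanishes if $L>k$. Otherwise,

$$\binom{2k}{k+L}\Big/\binom{2k}k=\prod_{i=1}^L\Big(1-\frac{2i-1}{k+i}\Big)\le e^{-L^2/(2k)}\le e^{-4}.$$

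Hence $\gamma_t\ge\pi_0/2\ge\gamma$. ∎

**Proof of Theorem 3** Let $W=1$ for local methods and $W=Q+1$ for unrestricted rounds. Choose

$$T_0=\lceil10(K+1)\log_2(2W)\rceil,\qquad d=\min\{\lfloor\log_2C\rfloor,T_0\}.$$

Let $m$ be the least odd integer with $m\ge T_0/d$. Then $T_0\le T\le3T_0$. Put $r=M^{-1/2}$ and use (12) with

$$\phi_{(a,b)}(x)=\frac{r^2}{c_0}\sum_\alpha c_\alpha(a,b)\,h_\alpha(x/r),\qquad\psi(x)=\frac{r^2\gamma}{32c_0}\sum_t\sqrt{1+\|x^t/r\|^2}.$$

This model does not depend on $\alpha^*$. Each $\phi_z$ is 1-Lipschitz and 1-smooth by Lemma 4. So is $\psi$, because $r\gamma\sqrt T\le1$ and $\gamma\le1$.

By Lemma 6, $F(x)=\frac{r^2}{2c_0}U(x/r)$. The initial gap is at most $r^2\sum_t\gamma_t\le d\sqrt m/M\le1$. Unless $\hat x/r$ touches $\alpha^*$, Lemma 5 gives

$$\|\nabla F(\hat x)\|^2\gtrsim r^2\gamma^2\gtrsim\frac1{dm^{3/2}}\gtrsim\frac1{T_0}\min\Big\{1,\sqrt{\tfrac{\log C}{T_0}}\Big\}. \tag{16}$$

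It remains to show that the output touches at most half of the possible hidden leaves. From now on, touching refers to the rescaled points $x/r$.

Each round touches at most $W$ nodes of each depth. This is clear for unrestricted rounds. For local rounds, $M\le3T\le180K$, so the permitted ball has radius at most $r/5$. If points of that ball touched two nodes of the same depth, we would have $\sqrt2\le\frac12+\frac25+\frac12$, which is false.

Treat the output as an extra round, and put $K'=K+1$. Let $t_k$ be the greatest depth at which the first $k$ rounds touch the hidden path, with $t_k=0$ if there is none. For $t>t_k+1$, the function $h_{\alpha^*|t}$ vanishes at every point of these rounds. Their answers, including $f_P(x,\cdot)$ and $g_P(x,\cdot)$, are therefore determined by the prefix of $\alpha^*$ of length $\min\{t_k+1,T\}$.

Consequently, the entire run can be reconstructed round by round from:

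1. the first bit of $\alpha^*$;
2. the nondecreasing sequence $t_1,\dots,t_{K'}$ in $\{0,\dots,T\}$;
3. for each round in which $t_k$ increases, the index of $\alpha^*|t_k$ among the at most $W$ nodes touched at that depth, and the next bit of $\alpha^*$ if there is one.

If the output touches $\alpha^*$, this description determines $\alpha^*$. Put $s=T/K'\ge10\log_2(2W)\ge10$. The fraction of leaves for which this happens is at most

$$2\binom{T+K'}{K'}(2W)^{K'}2^{-T}\le2\big(e(s+1)2^{-0.9s}\big)^{K'}\le\frac12.$$

Thus (16) holds with probability at least $1/2$ for a uniform leaf. Since $T_0=\Theta(K\log_2(2W))$, both statements of the theorem follow. ∎
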